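# Information Preservation and Bayesian Decision Makers: A Short Proof for Finite Input Domains

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lin and Kifer characterized the real-valued loss measures for sanitizing algorithms that satisfy the axioms of sufficiency, continuity, and branching. When there are finitely many possible datasets, these measures are exactly the expected errors of Bayesian decision makers whose error functions are bounded from below. Both directions of their proof rest on an earlier representation theorem.

We give a short, self-contained proof of the full characterization, including sanitizers with countably many outputs. The idea is to measure loss relative to publishing the input. The cost of hiding the input behind a single output is then explicit and nonnegative, and these costs add up by telescoping. One nearest-point argument turns the costs into actions, and nonnegativity supplies the lower bound on the error function. No representation theorem is invoked.

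**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Statistical databases

**Keywords:** privacy; utility axioms; branching; decision theory

## 1. INTRODUCTION

A data owner who must release sensitive data can usually choose among many *sanitizing algorithms* that meet her privacy requirements. To compare them she needs a *loss measure*, a number $\mathcal L(\mathfrak M)$ describing how much information the sanitizer $\mathfrak M$ destroys.

Kifer and Lin [7, 8] proposed three axioms for such measures. Postprocessing should never lower the loss (*sufficiency*). Similar sanitizers should have similar losses (*continuity*). The effect of merging two outputs should depend on those two outputs alone (*branching*). Lin and Kifer [9, Theorem 6.2] then showed that, on a finite input domain, the axioms single out the expected errors of Bayesian decision makers. This paper gives a simpler proof of that theorem.

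### 1.1 Comparing with Full Disclosure

The main difficulty is that a Bayesian error is a sum with one term per output, whereas the branching axiom only describes differences between losses. The following example shows how to find the terms.

**EXAMPLE 1.1.** *There are two possible datasets, $D_1$ and $D_2$. Each entry below lists the probabilities of an output under these two inputs.*

| Output | $\mathfrak M$ | $\mathfrak M_1$ | $\mathfrak M_2$ |
|---|---|---|---|
| $\omega_1$ | (0.7, 0.2) | (0.7, 0.2) | (0, 0) |
| $\omega_2$ | (0.3, 0.8) | (0, 0) | (0.3, 0.8) |
| $D_1$ | (0, 0) | (0.3, 0) | (0.7, 0) |
| $D_2$ | (0, 0) | (0, 0.8) | (0, 0.2) |

*Split $\omega_2$ into two outputs according to the true input. This turns $\mathfrak M$ into $\mathfrak M_1$. It turns $\mathfrak M_2$ into a sanitizer that always discloses its input and so has the same loss $\ell_0$ as the identity algorithm. By branching, the split changes the loss by the same amount in both cases. Therefore*

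$$\mathcal L(\mathfrak M)-\ell_0=\bigl(\mathcal L(\mathfrak M_1)-\ell_0\bigr)+\bigl(\mathcal L(\mathfrak M_2)-\ell_0\bigr).$$

*The first term on the right depends only on the probabilities of $\omega_1$, and the second only on those of $\omega_2$.*

### 1.2 Summary of Contributions

For finite input domains and countable output ranges:

- We derive the sum over outputs directly from the axioms, by repeating the split in Example 1.1. This replaces the representation theorem quoted in [9].
- We construct the decision maker with a single nearest-point argument. Zero probabilities need no separate treatment, and the lower bound on the error function takes one line.
- We verify the axioms directly for every decision maker whose error function is bounded from below.

Like the original theorem, our result does not cover infinite input domains.

### 1.3 Outline

Section 2 covers earlier work. Sections 3 and 4 fix the notation and the axioms. Section 5 states the theorem and compares the two proofs, and Section 6 concludes. The complete proof is Appendix A.

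## 2. RELATED WORK

### 2.1 Utility axioms for statistical privacy

The proof in [9] starts from a theorem of [8], quoted there as Lemma C.1: the three axioms hold exactly when the loss is a sum, over outputs, of a continuous, concave, positively homogeneous function. Supporting hyperplanes of that function then serve as actions. We keep the idea of using linear functionals as actions, but we do not use the lemma. A journal version [10] studies two additional axioms.

Our comparisons are with the proof printed in [9], which is the simplest earlier proof we know. We have not compared the argument step by step with the proofs in [8] or [10].

### 2.2 Branching measures of information

Sum representations of branching measures are a classical topic in functional equations; see Ng [11] and Ebanks et al. [5]. Our shortcut uses sufficiency, which Ng does not assume, so it does not reprove his result.

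### 2.3 Bayesian decision theory

That postprocessing cannot help a Bayesian decision maker is the easy half of Blackwell's theorem [3]. Azrieli and Lehrer [2] characterize the value of information through additive separability and convexity. Alvim et al. [1] obtain related results for leakage, with averaging over outputs as an axiom. In both, the sum over outputs is among the conditions, whereas here it has to be derived. Once a sum is available, obtaining concavity and homogeneity by merging and splitting outputs is standard; see Cheng and Kim [4] and the references there.

The closest precedent for our main step is due to Zhong [13, Lemma 2], who uses the cost of full revelation as a potential function. He considers costs that are defined at every prior and obey a chain rule. Frankel and Kamenica [6] likewise measure uncertainty by the loss from not knowing the state. The present axioms provide neither priors nor a chain rule. Our addition is that the erasure sanitizers of Section 5.2 make the comparison with full revelation work without them.

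Two textbook devices also appear, both written out in full: separating a point from a closed convex cone (see [12]), and the two-sided Fatou argument behind dominated convergence.

## 3. NOTATION AND TERMINOLOGY

The input domain is $\mathbb I=\{D_1,\dots,D_n\}$. For $x\in\mathbb R^n$, we write $x[i]$ for its $i$th component. Inequalities between vectors are componentwise, $e_i$ is the $i$th unit vector, and $\mathbf 1$ is the all-ones vector.

A *data sanitizer* $\mathfrak M$ has countably many outputs. Each output $\omega$ has a *likelihood vector*

$$x_\omega=\bigl(P[\mathfrak M(D_1)=\omega],\dots,P[\mathfrak M(D_n)=\omega]\bigr),$$

and we put $x_\omega=0$ for $\omega$ outside the range. As in the proofs of [9], algorithms are identified with their output probabilities. Thus every countable family of nonnegative vectors with sum $\mathbf 1$ defines a sanitizer. To *merge* two outputs is to replace them by one output, whose vector is the sum of theirs.

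A *loss measure* $\mathcal L$ assigns a real number to every sanitizer on $\mathbb I$.

## 4. A REVIEW OF UTILITY AXIOMS

We state the axioms for loss measures. Changing signs gives the versions for utility measures.

**AXIOM 4.1.** (Sufficiency [8]). *$\mathcal L(\mathfrak M)\le\mathcal L(\mathcal A\circ\mathfrak M)$ for every possibly randomized algorithm $\mathcal A$ defined on the outputs of $\mathfrak M$.*

**AXIOM 4.2.** (Continuity [8]). *$\mathcal L$ is continuous in the metric*

$$d(\mathfrak M,\mathfrak M')=\max_i\sum_\omega\bigl|x_\omega[i]-x'_\omega[i]\bigr|,$$

*where $x_\omega$ and $x'_\omega$ are the likelihood vectors of $\mathfrak M$ and $\mathfrak M'$.*

**AXIOM 4.3.** (Branching [8]). *There is a function $G$ such that*

$$\mathcal L(\mathfrak M)=\mathcal L(\widetilde{\mathfrak M})+G(x,y)$$

*whenever $\widetilde{\mathfrak M}$ arises from $\mathfrak M$ by merging two outputs with likelihood vectors $x$ and $y$.*

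Under sufficiency, any postprocessing that can be undone is *free*, meaning that it leaves the loss unchanged. Renaming outputs is free. So is merging two outputs with proportional vectors $\alpha v$ and $\gamma v$, where $\alpha,\gamma\ge0$: a coin with odds $\alpha:\gamma$ undoes the merge (any coin, if both are zero).

## 5. AXIOMATICALLY DERIVED MEASURES

### 5.1 Expected error of a Bayesian decision maker

A Bayesian decision maker sees an output and picks an action to make her posterior expected error as small as possible. Averaging over outputs gives a loss measure.

**DEFINITION 5.1.** (Bayesian loss [9]). *Let $P$ be a prior on $\mathbb I$, let $\mathbb A$ be a nonempty set of actions, and let the error function $\mathcal E:\mathbb I\times\mathbb A\to\mathbb R$ be bounded from below. Put*

$$\mathcal L^{\mathrm{BDT}}(\mathfrak M)=\sum_\omega\,\inf_{a\in\mathbb A}\sum_{i=1}^nP(D_i)\,x_\omega[i]\,\mathcal E(D_i,a).$$

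**THEOREM 5.2.** (Lin and Kifer [9, Theorem 6.2]). *Suppose that $\mathbb I$ is finite.*

*(i) Every $\mathcal L^{\mathrm{BDT}}$ of Definition 5.1 is real-valued and satisfies Axioms 4.1–4.3.*

*(ii) Every loss measure satisfying Axioms 4.1–4.3 equals $\mathcal L^{\mathrm{BDT}}$ for some prior, some set of actions, and some error function that is bounded from below.*

The proof is in Appendix A.

### 5.2 Erasure sanitizers

The proof of (ii) uses sanitizers like $\mathfrak M_1$ and $\mathfrak M_2$ in Example 1.1, which either emit a symbol or publish their input.

**DEFINITION 5.3.** (Erasure sanitizer). *Let $x_1,\dots,x_k\ge0$ satisfy $x_1+\dots+x_k\le\mathbf 1$, and let $\omega_1,\omega_2,\dots$ be distinct symbols outside $\mathbb I$. On input $D_i$, the sanitizer $\mathfrak R(x_1,\dots,x_k)$ outputs $\omega_j$ with probability $x_j[i]$, and outputs $D_i$ with the remaining probability.*

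For $k=0$ this is the identity algorithm, whose loss we denote by $\ell_0$. The term attached to an output with likelihood vector $x$ will be

$$f(x)=\mathcal L(\mathfrak R(x))-\ell_0,\qquad 0\le x\le\mathbf 1.\tag{1}$$

### 5.3 Discussion

Table 1 shows where the proof is simpler.

| Step | Proof in [9] | Proof here |
|---|---|---|
| Bayesian losses obey the axioms | Through Lemma C.1 | Checked directly |
| The loss is a sum over outputs | Lemma C.1 | Telescoping (Part ii-a) |
| Concavity and homogeneity | Lemma C.1 | One merge (Part ii-b) |
| Actions | Supporting hyperplanes at positive vectors, shown to be nonvertical and to contain the origin, then extension to the boundary | One nearest point, for any nonnegative vector (Part ii-c) |
| $\mathcal E$ is bounded from below | Contradiction from a specially built sanitizer with infinite range | Immediate from $f\ge0$ (Part ii-d) |

**Table 1: The two proofs of Theorem 5.2.**

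The argument also gives slightly more than the theorem asks. Branching is used only in Equation 3, where the merged vectors have disjoint supports. So, for finite $\mathbb I$ and in the presence of the other two axioms, it is enough to require branching for pairs of outputs that cannot come from the same dataset.

## 6. CONCLUSIONS

On a finite input domain, the decision maker behind a loss measure satisfying the three axioms can be read off from the sanitizers that either erase or publish their input. Their excess loss over full disclosure is the function $f$ of Equation 1, and the actions are the linear functions lying above $f$.

## APPENDIX

## A. PROOF OF THEOREM 5.2

**THEOREM 5.2.** *Suppose that $\mathbb I$ is finite.*

*(i) Every $\mathcal L^{\mathrm{BDT}}$ of Definition 5.1 is real-valued and satisfies Axioms 4.1–4.3.*

*(ii) Every loss measure satisfying Axioms 4.1–4.3 equals $\mathcal L^{\mathrm{BDT}}$ for some prior, some set of actions, and some error function that is bounded from below.*

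### Proof of (i):

Adding a constant to $\mathcal E$ adds the same constant to $\mathcal L^{\mathrm{BDT}}$, so assume $\mathcal E\ge0$. Put $c_a[i]=P(D_i)\,\mathcal E(D_i,a)$, and let $h(x)=\inf_a c_a\cdot x$ for $x\ge0$. Fix one of the vectors $c_a$ and call it $c$. Then $0\le h(x)\le c\cdot x$, so

$$\mathcal L^{\mathrm{BDT}}(\mathfrak M)=\sum_\omega h(x_\omega)\in[0,\;c\cdot\mathbf 1].$$

*Branching.* Take $G(x,y)=h(x)+h(y)-h(x+y)$.

*Sufficiency.* Suppose $\mathcal A$ sends $\omega$ to $\tau$ with probability $r_{\omega\tau}$. The output $\tau$ of $\mathcal A\circ\mathfrak M$ has likelihood vector $\sum_\omega r_{\omega\tau}x_\omega$. An infimum of sums is at least the sum of the infima, so

$$h\Bigl(\sum_\omega r_{\omega\tau}x_\omega\Bigr)\ge\sum_\omega r_{\omega\tau}\,h(x_\omega).$$

Now sum over $\tau$, using $\sum_\tau r_{\omega\tau}=1$.

*Continuity.* The function $h$ is upper semicontinuous, being an infimum of linear functions. For $0<\epsilon<1$, every $y\ge0$ close enough to $x$ satisfies $y\ge(1-\epsilon)x$, and hence $h(y)\ge(1-\epsilon)h(x)$. So $h$ is continuous. The two series

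$$\sum_\omega h(x_\omega)\qquad\text{and}\qquad\sum_\omega\bigl(c\cdot x_\omega-h(x_\omega)\bigr)$$

therefore have nonnegative terms that depend continuously on $\mathfrak M$. Each is the supremum of its finite partial sums, and so is lower semicontinuous. They add up to the constant $c\cdot\mathbf 1$, so both are continuous.

### Proof of (ii):

Let $\mathcal L$ satisfy the axioms, and define $f$ by Equation 1.

**Part ii-a: The loss is a sum over outputs.** We first show that

$$\mathcal L(\mathfrak R(x_1,\dots,x_k))=\ell_0+f(x_1)+\dots+f(x_k).\tag{2}$$

Let $\mathfrak N$ behave like $\mathfrak R(x_1,\dots,x_k)$, except that on input $D_i$ it outputs the pair $(\omega_k,D_i)$ in place of $\omega_k$. This pair has likelihood vector $x_k[i]\,e_i$. We merge outputs of $\mathfrak N$ in two ways.

- Merging each $(\omega_k,D_i)$ into the output $D_i$ gives $\mathfrak R(x_1,\dots,x_{k-1})$. These merges are free, since both vectors are multiples of $e_i$.
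- Merging the $n$ pairs with one another, in order, gives $\mathfrak R(x_1,\dots,x_k)$.

Applying branching to the $n-1$ merges of the second kind, we get

$$\mathcal L(\mathfrak R(x_1,\dots,x_k))-\mathcal L(\mathfrak R(x_1,\dots,x_{k-1}))=-\sum_{i=2}^nG\Bigl(\sum_{j<i}x_k[j]\,e_j,\;x_k[i]\,e_i\Bigr).\tag{3}$$

The right side depends only on the vector $x_k$, and the case $k=1$ shows that it is the value of $f$ at that vector. Telescoping gives Equation 2.

Now let $\mathfrak M$ be any sanitizer. Rename its outputs $\omega_1,\omega_2,\dots$ and let $x_1,x_2,\dots$ be their vectors, padded with zero vectors if the range is finite. Since $n$ is finite,

$$d\bigl(\mathfrak M,\mathfrak R(x_1,\dots,x_k)\bigr)=2\max_i\sum_{j>k}x_j[i]\longrightarrow0.$$

Continuity and Equation 2 give

$$\mathcal L(\mathfrak M)=\ell_0+\sum_\omega f(x_\omega).\tag{4}$$

**Part ii-b: The region under $f$ is a closed convex cone.** Every sanitizer is a postprocessing of the identity, so $f\ge0$. Also $f$ is continuous, because $d(\mathfrak R(x),\mathfrak R(y))=2\|x-y\|_\infty$.

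For $x,y\ge0$ with $x+y\le\mathbf 1$, merging $\omega_1$ and $\omega_2$ turns $\mathfrak R(x,y)$ into $\mathfrak R(x+y)$. The merge is free when $x=y$. By sufficiency and Equation 2,

$$f(x)+f(y)\le f(x+y),\quad\text{with equality when }x=y.\tag{5}$$

Extend $f$ to all $x\ge0$ by $f(x)=2^mf(2^{-m}x)$, for any integer $m\ge0$ with $2^{-m}x\le\mathbf 1$. The equality case of Equation 5 makes this independent of $m$. One $m$ serves for any bounded set, so the extension is still nonnegative and continuous, and still satisfies Equation 5. Hence

$$K=\{(y,s)\in\mathbb R^n\times\mathbb R:\ y\ge0,\ s\le f(y)\}$$

is a closed set that is stable under addition and halving. Since the dyadic rationals are dense, it is also stable under multiplication by every $\lambda\ge0$.

**Part ii-c: $f$ is an infimum of linear functions.** Let

$$\mathbb A=\{a\in\mathbb R^n:\ a\cdot y\ge f(y)\text{ for all }y\ge0\}.$$

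We show that $\mathbb A$ is nonempty and that

$$f(x)=\inf_{a\in\mathbb A}a\cdot x\qquad\text{for all }x\ge0.\tag{6}$$

Given $x\ge0$ and $t>f(x)$, it suffices to find $a\in\mathbb A$ with $a\cdot x<t$.

The point $p=(x,t)$ lies outside the closed set $K$. Let $q$ be a point of $K$ nearest to $p$ in Euclidean distance. For $z\in K$, the function $\|q+\lambda z-p\|^2$ is minimized over $\lambda\ge0$ at $\lambda=0$, so $(q-p)\cdot z\ge0$. For $z=q$ we may allow all $\lambda\ge-1$, so $(q-p)\cdot q=0$. Thus $(q-p)\cdot p=-\|q-p\|^2<0$.

Write $q-p=(u,-b)$ and take $z=(y,f(y))$. The two inequalities become

$$u\cdot y\ge b\,f(y)\ \text{ for all }y\ge0,\qquad\qquad u\cdot x<b\,t.$$

At $y=x$ they give $b\,f(x)<b\,t$, so $b>0$. Then $a=u/b$ is as required.

**Part ii-d: The decision maker.** Take the actions $\mathbb A$, any prior with all $P(D_i)>0$, and the error function

$$\mathcal E(D_i,a)=\ell_0+\frac{a[i]}{P(D_i)}.$$

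It is bounded from below by $\ell_0$, because $a[i]=a\cdot e_i\ge f(e_i)\ge0$. By Equations 6 and 4, every sanitizer $\mathfrak M$ satisfies

$$\mathcal L^{\mathrm{BDT}}(\mathfrak M)=\sum_\omega\Bigl(\ell_0\sum_iP(D_i)\,x_\omega[i]+\inf_{a\in\mathbb A}a\cdot x_\omega\Bigr)=\ell_0+\sum_\omega f(x_\omega)=\mathcal L(\mathfrak M).\qquad\square$$
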